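# Single-pass gradient-free global minimization of i.i.d. analytic finite sums with a bounded number of particles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the global minimization, over a cube, of a sum of $n$ i.i.d. random functions, each of which can be evaluated at $N$ points and is then discarded. The components are assumed to extend holomorphically to a fixed neighbourhood of the cube, with a finite fourth moment. Their mean may be nonconvex, and its global minima may be multiple, degenerate or non-isolated. We show that, for all large $n$, a number of evaluations $N=O(\log^\kappa(1/\varepsilon))$ and $O(N^2)$ stored numbers suffice to reach an optimality gap $\varepsilon\Delta_n$ with probability $1-\varepsilon$. Here $\kappa$ is the dimension of the set of minimizers of the mean, $\Delta_n-1$ is the expected gap of such a minimizer, and the constants depend on the law of the components. The scale $\Delta_n$ is bounded under a standard variance condition, in which case the unnormalized sum is minimized to absolute accuracy $\varepsilon$. For every $\kappa\ge1$ we exhibit laws for which this order of $N$ is necessary. We also prove that no bounded $N$ suffices in general when analyticity is weakened to infinite differentiability.

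## 1 Introduction

Fitting a model to a large data set leads to the problem
$$\min_{\theta\in\Theta}f(\theta),\qquad f=\sum_{i=1}^n f_i,\qquad\Theta=[-1,1]^d.\tag{1}$$
We consider the case where gradients are unavailable and the data cannot be revisited. A *single-pass scheme with $N$ particles* receives $f_1,\dots,f_n$ in order. It evaluates the current component at no more than $N$ points, chosen adaptively and possibly at random, and never sees that component again. It returns a point $\hat\theta_n$, which we judge by the gap $f(\hat\theta_n)-\min f$.

Akyildiz, Crisan and Míguez (2020) proposed a scheme of this type, a bank of sequential Monte Carlo samplers, for costs with several minima or flat regions. They bound the gap by a multiple of $N^{-(1-\epsilon)/(2(d+1))}$ for a fixed sum. The constants in their proof at least double with each mini-batch and include the factor $e^{\|f\|_\infty}$. This leaves open the question that matters for large data sets: must the number of particles grow with $n$?

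Positive results are known for regular problems. Under strong convexity, one pass with gradients matches the statistical performance of the exact minimizer (Polyak and Juditsky 1992; Frostig et al. 2015). Gerber and Heine (2021) allow multimodal likelihoods. With a fixed number of particles, they estimate a unique, regular population minimizer at the rate $n^{-1/2}$ up to a logarithm; see also Gerber and Douc (2022). These results do not cover singular models, such as overparametrized networks, whose population minimizers form a variety (Watanabe 2009). There, the minimizer of (1) is selected by the fluctuations of the whole sample and need not converge to a fixed point.

Another approach is to accumulate a polynomial approximation of every component, as Huggins et al. (2017) do for generalized linear models. For analytic components, global interpolation needs no condition on the landscape. However, its error grows linearly with $n$, and so it uses of the order of $(\log n)^d$ evaluations per component.

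In this paper we prove that, for i.i.d. analytic components, a number of particles that does not depend on $n$ is enough on every landscape. The gap is measured on the scale $\Delta_n$ defined in (2) below. For large $n$, accuracy $\varepsilon\Delta_n$ costs $O(\log^\kappa(1/\varepsilon))$ particles, where $\kappa$ is the dimension of the set of population minimizers. The exponent $\kappa$ cannot be improved in general, and analyticity cannot be replaced by smoothness. To our knowledge, no earlier bounded-cost single-pass guarantee covers arbitrary singular minima. The upper bound concerns a new algorithm, designed to settle the complexity question, and its constants are large.

Section 2 identifies the scale of the problem and Section 3 describes the algorithm. The main results are in Section 4, followed by examples in Section 5 and conclusions in Section 6. Proofs are given in the Appendix.

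### Notation

For multi-indices we write $|\beta|=\sum_j|\beta_j|$, $u^\beta=\prod_ju_j^{\beta_j}$ and $\partial^\beta$ for the partial derivative. We set $0^0=1$. The letters $C,c$ denote positive constants that may change between lines. They may depend on the law of $f_1$ and on the tuning parameter $p$ of Section 3, but on nothing else. We write $a_n\asymp b_n$ if $c\le a_n/b_n\le C$.

## 2 Finite sums as perturbed landscapes

**Assumption 1.** The real-valued functions $f_1,f_2,\dots$ are i.i.d. There is an open set $U\subset\mathbb C^d$ containing $\Theta$ such that $f_1$ a.s. extends holomorphically to $U$ and $\mathbb E\sup_U|f_1|^4<\infty$.

Let
$$L=\mathbb Ef_1,\qquad K=L-\min L,\qquad\Theta^\star=\{K=0\},\qquad\kappa=\dim\Theta^\star .$$
The set $\Theta^\star$ is compact and semianalytic, so $\kappa\in\{0,\dots,d\}$. Fix $\theta^\star\in\Theta^\star$ and define
$$\rho(\theta)^2=\operatorname{Var}\big(f_1(\theta)-f_1(\theta^\star)\big),\qquad\Delta_n=1+\mathbb E\big[f(\theta^\star)-\min f\big].\tag{2}$$
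The number $\Delta_n$ does not depend on the choice of $\theta^\star$. An oracle that knew $L$ and returned one of its minimizers would have expected gap $\Delta_n-1$. To do much better, a scheme has to follow the random perturbation $f/n-L$.

**Proposition 1.** *Under Assumption 1 there is a largest $\alpha\in[0,\frac12]$ such that $\rho\le CK^\alpha$ on $\Theta$ for some $C$, and*
$$\Delta_n\asymp n^{\frac{1-2\alpha}{2-2\alpha}}.$$
*In particular, $\Delta_n$ is bounded if and only if*
$$\rho^2\le CK\quad\text{on }\Theta.\tag{3}$$

*Proof.* See Appendix A.2. ∎

**Remark 1.** Inequality (3) is the usual Bernstein variance condition. It does not require identifiability or a nonsingular Hessian (see Section 5.2).

**Remark 2.** An i.i.d. sample remains i.i.d. after an independent shuffle. Our results therefore apply when such a data set is read by sampling without replacement.

## 3 The algorithm

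The algorithm has three integer parameters: an order $p\ge1$, a number of sensors $S\ge1$ and a number of workers $M\ge2$. It knows $n$, but not the law of the components.

It first places $S$ sensors near $\Theta^\star$ and records their readings over most of the stream. Each worker then minimizes an independently perturbed landscape and proposes a small region. Finally, the proposals are compared on fresh components, with the recorded readings serving as control variates.

### 3.1 Cells, sensors and blocks

Divide each side of $\Theta$ into $\lceil n^{1/(20dp)}\rceil$ equal parts, of length $r$. This gives $O(n^{1/20})$ closed *cells*. For a cell $Q$, let $z_Q$ be its centre and let $Q^+$ be the box of points of $\Theta$ within sup-distance $r$ of $Q$.

Put $D=41dp$. Let $I_Qh$ be the interpolant of $h$, of degree $D$ in each variable, on the equispaced grid of $(D+1)^d$ nodes in $Q^+$. A *sensor* is a functional
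$$\lambda_{Q,\beta}\,h=(\partial^\beta I_Qh)(z_Q),\qquad|\beta|\le p .$$
It is computed from function values alone. We write $\Lambda$ for the vector of sensors selected so far.

A *block of size $b$* consists of the next $2b$ components, read as pairs $(g_j,g_j')$. A *short* block has $b=\lceil\sqrt n\rceil$ and a *long* block has $b=\lfloor n/(2M^2)\rfloor$. With $\delta_j=g_j-g_j'$, define
$$\bar g=\frac1{2b}\sum_j(g_j+g_j'),\qquad w=\frac1{\sqrt{2b}}\sum_j\delta_j,$$
$$\hat c=\frac1{2b}\sum_j(\Lambda\delta_j)\,\delta_j,\qquad\hat G=\frac1{2b}\sum_j(\Lambda\delta_j)(\Lambda\delta_j)^\top .$$
Here $\hat c$ is a vector of functions. Let $\tau=1/\log n$. From a vector of readings $\zeta$, ridge regression predicts the function
$$\hat{\mathsf P}\zeta=\hat c^\top(\hat G+\tau I)^{-1}\zeta .$$
The residual variance of a functional $\lambda$ is
$$\hat V(\lambda)=\min_a\Big\{\frac1{2b}\sum_j(\lambda\delta_j-a^\top\Lambda\delta_j)^2+\tau|a|^2\Big\}.$$
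These quantities always refer to the most recent block.

### 3.2 Placing the sensors

> **Algorithm 1**
>
> 1. For each cell $Q$, read a short block and compute $\bar g(z_Q)$. Let $\hat L$ be the smallest value.
> 2. For $i=1,\dots,S$:
>    - For each cell $Q$, read a short block. If $\bar g(z_Q)\le\hat L+\sqrt r$, compute the scores $\hat V(\lambda_{Q,\beta})$, $|\beta|\le p$.
>    - Append to $\Lambda$ the sensor $\Lambda_i$ with the largest score, or any sensor if no cell passed the test.

### 3.3 Estimating a global minimum

For a point $\theta$, a cell $Q$ and a function $h$, let $\mathrm{Update}(\theta,Q,h)$ return a minimizer of $I_Qh$ over $Q^+$ if that minimum is below $h(\theta)$, and $\theta$ otherwise. Ties are broken lexicographically. Put $t_0=n^{-1/8}$.

> **Algorithm 2**
>
> 1. Run Algorithm 1.
> 2. Read $n_1$ components and store $T=\Lambda\bar f$, where $\bar f$ is their average.
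> 3. Set $\hat\theta=0$. For $m=1,\dots,M$:
>    - **Perturb.** Read a short block, call its normalized sum $w_m$, and store $\zeta_m=\Lambda w_m$.
>    - **Search.** Set $\vartheta_m=0$. For each cell $Q$, read a short block and set $\vartheta_m\leftarrow\mathrm{Update}(\vartheta_m,Q,\ \bar g+t_0\hat{\mathsf P}\zeta_m)$.
>    - **Compare.** Let $Q_m$ be a cell containing $\vartheta_m$. Read a long block and set $\hat\theta\leftarrow\mathrm{Update}(\hat\theta,Q_m,\ \bar g+\hat{\mathsf P}(T-\Lambda\bar g))$.
> 4. Return $\hat\theta_n=\hat\theta$.

Here $n_1$ is $n$ minus the deterministic number of components used in blocks, so $n_1/n\to1-1/M$. The algorithm is defined for all large $n$.

**Remark 3.** Each component is evaluated at the nodes of at most $S+1$ cells and at one further point. Algorithm 2 is therefore a single-pass scheme with
$$N=(S+1)(D+1)^d+1\tag{4}$$
particles. The block statistics are running sums, so it stores $O(N^2)$ real numbers. Apart from these updates, for fixed $p,S,M$ it solves $O(n^{1/20})$ linear systems and polynomial minimizations, each of a size independent of $n$.

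## 4 Analysis

Our main result holds for every law that satisfies Assumption 1.

**Theorem 1.** *Under Assumption 1 there is an integer $p_0$, depending on the law, such that for each $p\ge p_0$ there is a constant $C$ with the following property. If $M\ge2$, $S\ge C(\log M)^\kappa$ and $\varepsilon=CM^{-1/(5d+15)}$, then Algorithm 2 satisfies*
$$\limsup_{n\to\infty}\mathbb P\big(f(\hat\theta_n)-\min f>\varepsilon\Delta_n\big)\le\varepsilon .$$

*Proof.* See Appendices A.3–A.5. ∎

**Corollary 1.** *Under Assumption 1, for every $\varepsilon\in(0,\frac12)$ there is a single-pass scheme with*
$$N\le C\log^\kappa(1/\varepsilon)$$
*particles and $O(N^2)$ stored numbers such that, for all large $n$,*
$$\mathbb P\big(f(\hat\theta_n)-\min f\le\varepsilon\Delta_n\big)\ge1-\varepsilon .$$
*If (3) also holds, then $\varepsilon\Delta_n$ may be replaced by $\varepsilon$.*

*Proof.* Take $p=p_0$, let $M$ be a sufficiently large power of $\lceil1/\varepsilon\rceil$, and use (4) and Proposition 1. ∎

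The exponent $\kappa$ is optimal, even for schemes that know the law and have unlimited memory.

**Theorem 2.** *Let $1\le\kappa\le d$. There are a law satisfying Assumption 1 with $\dim\Theta^\star=\kappa$, and constants $C,n_0$, such that for all $n\ge n_0$ and $N\ge1$ every single-pass scheme with $N$ particles satisfies*
$$\mathbb P\big(f(\hat\theta_n)-\min f>e^{-CN^{1/\kappa}}\Delta_n\big)\ge\tfrac12 .$$
*The law can be chosen with $\Delta_n\asymp\sqrt n$. If $\kappa<d$, it can instead be chosen to satisfy (3).*

*Proof.* See Appendix A.6. ∎

The case $\Delta_n\asymp\sqrt n$ shows that the factor $\Delta_n$ cannot be dropped from Theorem 1. The next result shows that smoothness cannot replace analyticity, even if components may be revisited.

**Theorem 3.** *For $d=1$ there is a law of i.i.d. $C^\infty$ components such that every $C^q$ norm of $f_1$ has all moments, $\Theta^\star$ is countable, (3) holds, and the following is true. For every fixed $N$, any algorithm making at most $Nn$ component evaluations, in any order, satisfies*
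$$\lim_{n\to\infty}\mathbb P\big(f(\hat\theta_n)-\min f>\Delta_n/2\big)=1 .$$

*Proof.* See Appendix A.7. ∎

### 4.1 Discussion

Theorems 1 and 2 say that, for analytic laws and large $n$, the attainable accuracy decays like $\exp(-cN^{1/\kappa})$ when $\kappa\ge1$. The exponent is set by the dimension of the flat set of minima. The ambient dimension enters only through the constants.

Two facts drive the upper bound. First, a near-minimizer of $L+t_0h$ lies very close to a near-minimizer of $L+th$, for every $t\le t_0$ and every admissible noise function $h$. The workers can therefore find the relevant cells cheaply, at an inflated noise level. Second, on the scale $\Delta_n$ the noise acts only through finitely many of its derivatives along $\Theta^\star$. These can be predicted from $O(\log^\kappa(1/\varepsilon))$ sensors.

Several ingredients are borrowed. Factoring the empirical process through a resolution of singularities is the method of Watanabe (2009). Inflated perturbations appear in the numerical bootstrap of Hong and Li (2020). The choice of sensors and its determinant estimate follow the greedy reduced-basis method (DeVore et al. 2013). The comparison step is a control variate in the spirit of Boyaval and Lelièvre (2010) and Johnson and Zhang (2013).

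Theorem 1 is asymptotic in $n$, and we do not estimate the threshold beyond which it applies. Theorem 2 concerns particular laws; other laws with the same $\kappa$ may be easier.

## 5 Examples

We illustrate the quantities $\kappa$ and $\Delta_n$ analytically. No numerical experiments are reported.

### 5.1 Finitely many minima

If $\Theta^\star$ is finite, then $\kappa=0$ and a single value of $N$ serves for every $\varepsilon$. The minima may be degenerate. For $f_i(\theta)=\theta^4+Z_i\theta$ with standard Gaussian $Z_i$, we have $\alpha=1/4$ and $\Delta_n\asymp n^{1/3}$.

### 5.2 Regression with sigmoid networks

Let $f_i(\theta)=(Y_i-g_\theta(X_i))^2$, where $g_\theta$ is a sigmoid network and the pairs $(X_i,Y_i)$ are i.i.d. and bounded. Assumption 1 holds. If $\mathbb E[Y|X]=g_{\theta^\star}(X)$, then
$$K(\theta)=\mathbb E\,(g_\theta-g_{\theta^\star})^2(X),\qquad|f_1(\theta)-f_1(\theta^\star)|\le C|g_\theta-g_{\theta^\star}|(X_1),$$
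so (3) holds however redundant the network is. The unnormalized training loss can thus be globally minimized to within $\varepsilon$ with a number of particles independent of $n$. For instance, $g_\theta(x)=\theta_1/(1+e^{-\theta_2-\theta_3x})$ with $\mathbb E[Y|X]=0$ gives $\Theta^\star=\{\theta_1=0\}$ and $\kappa=2$.

## 6 Conclusions

For i.i.d. analytic components, single-pass gradient-free global minimization to accuracy $\varepsilon\Delta_n$ needs neither a number of particles nor a number of stored values that grows with $n$. For large $n$, the order $\log^\kappa(1/\varepsilon)$ is sufficient for every such law and necessary for some. Explicit finite-sample bounds, and a practical particle method with the same guarantee, remain open.

## A Appendix

### A.1 A normal form

Let $\mathcal H$ be the $L^2$ Sobolev space of order $D+d+1$ on $\Theta$. We scale its Hilbert norm so that $\|h\|_{C^{D+1}}\le\|h\|$. Define the seminorm
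$$|h|_\star=\max_{|\beta|\le p}\ \sup_{z\in\Theta^\star}|\partial^\beta h(z)|\le\|h\| .$$
Let $\xi_i=f_i-L$, and let $\Gamma$ be its covariance in $\mathcal H$. Cauchy's estimates give $\mathbb E\|\xi_1\|^4<\infty$. The functions $K$ and $\rho^2$ are analytic near $\Theta$. If both vanish identically, then every $f_i$ is constant and Proposition 1 and Theorem 1 are trivial. We exclude this case.

We use two classical results (Hironaka 1964; Bierstone and Milman 1988, Section 4 and Theorem 0.1).

**(R1)** Let finitely many analytic functions, none identically zero, be given on a compact connected real-analytic manifold. There is a surjective analytic map from a compact analytic manifold of the same dimension such that, in suitable coordinates around each point, every pulled-back function is a monomial times a nonvanishing analytic function.

**(R2)** A compact semianalytic set of dimension $\kappa$ is the image of a compact analytic manifold of dimension $\kappa$ under an analytic map.

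Suppose $K\not\equiv0$. Substitute $\theta_j=\cos\phi_j$ and apply (R1) on the torus. We obtain finitely many *charts* $\sigma:[-1,1]^d\to\Theta$, analytic near the closed cube, whose images cover $\Theta$ and on which
$$K\circ\sigma=\mathsf a(u)u^k,\qquad\rho^2\circ\sigma=\mathsf b(u)u^{2l}.$$
Here $\mathsf a,\mathsf b$ are positive and analytic, and the entries of $k$ are even. If $\rho\equiv0$, we put $l=k$ and $\mathsf b=0$.

Comparing monomials shows that the largest exponent in Proposition 1 exists. It equals the minimum of $\frac12$ and all the ratios $l_j/k_j$ with $k_j>0$. Taking maxima over the charts, set
$$\nu=\frac1{2\max|k|},\qquad p_0=\max\{1/\nu,\ \max|l|\},$$
and assume $p\ge p_0$.

Let $\mathcal J$ be the closed subspace of those $h\in\mathcal H$ such that, in every chart,
$$\partial_j^i\big(h\circ\sigma-h(\theta^\star)\big)=0\ \text{ on }\{u_j=0\},\qquad 0\le i<l_j,\quad1\le j\le d .$$
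Then $\xi_1\in\mathcal J$ a.s. Indeed, $u\mapsto\xi_1(\sigma(u))-\xi_1(\theta^\star)$ is a smooth $L^2(\mathbb P)$-valued map of norm at most $C|u^l|$. The listed derivatives therefore vanish a.s. at each point of the hyperplane. By continuity and separability, they a.s. vanish on all of it.

For $h\in\mathcal J$, Taylor's formula in each variable gives
$$h(\sigma(u))-h(\theta^\star)=u^l\,\tilde h(u),\qquad\tilde h(u)=\int\partial^l\big(h\circ\sigma-h(\theta^\star)\big)(z_1u_1,\dots,z_du_d)\,\mu_l(dz),$$
where $\mu_l$ is a measure on $[0,1]^d$ of mass at most one. Hence
$$\sup|\tilde h|+\operatorname{Lip}(\tilde h)\le C\|h\| .\tag{5}$$
If $k_j>0$, then $\sigma$ maps $\{u_j=0\}$ into $\Theta^\star$. For $u$ in this hyperplane, the integral involves only points of the hyperplane, so $|\tilde h(u)|\le C|h|_\star$ by the chain rule. Together with (5), this yields
$$|\tilde h(u)|\le C\big(|h|_\star+|u_j|\,\|h\|\big)\qquad\text{whenever }k_j>0 .\tag{6}$$

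For $t\in(0,1]$ put $s=s(t)=t^{1/(1-\alpha)}$, so that $t^2\le s\le t$. Define the rescaled landscape and its gap by
$$v_t(h,\theta)=\frac{K(\theta)+t\,(h(\theta)-h(\theta^\star))}{s},\qquad\mathcal E_t(h,\theta)=v_t(h,\theta)-\min_\Theta v_t(h,\cdot).$$
For $h\in\mathcal J$ and $\theta=\sigma(u)$ we have
$$v_t(h,\theta)=x+y\,\tilde h(u),\qquad x=\frac{K(\theta)}s,\qquad y=\frac{u^l}{s^\alpha},\qquad|y|\le Cx^\alpha\le C(1+x)^{1/2}.\tag{7}$$

If $K\equiv0$, then $\alpha=0$ and $\Theta^\star=\Theta$. In this case take $\sigma=\mathrm{id}$, $l=0$, $\mathcal J=\mathcal H$ and $\nu=p_0=1$. Then (5) and (7) hold with $x=0$ and $y=1$, and $|\tilde h|\le2|h|_\star$.

### A.2 Proof of Proposition 1

Take $t=n^{-1/2}$ and $h=n^{-1/2}\sum_{i\le n}\xi_i\in\mathcal J$. Then
$$f(\theta^\star)-\min f=-ns\min v_t(h,\cdot),\qquad ns=n^{\frac{1-2\alpha}{2-2\alpha}}\ge1 .$$
By (5) and (7), $-\min v_t(h,\cdot)\le C(1+\|h\|^2)$. This proves the upper bound.

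The lower bound is trivial if $\alpha=\frac12$. Suppose $\alpha<\frac12$ and $K\not\equiv0$. Choose a chart and an index $j$ with $k_j>0$ and $l_j=\alpha k_j$. Let $u_j=s^{1/k_j}$ and set the other coordinates to $1$. Then $v_t(h,\sigma(u))=\mathsf a(u)+\tilde h(u)$.

As $n\to\infty$, the point $u$ converges to some $u^\circ$. By (5) and the central limit theorem, $\tilde h(u)$ converges in law to a centred Gaussian of variance $\mathsf b(u^\circ)>0$. Thus $\min v_t(h,\cdot)\le-1$ with probability bounded away from zero, while $\min v_t(h,\cdot)\le0$ always. If $K\equiv0$, apply the same argument at a fixed point where $\rho>0$. ∎

### A.3 Near-minimizers of the perturbed landscape

For $1\le R\le B$, let $\mathcal J(R,B)=\{h\in\mathcal J:|h|_\star\le R,\ \|h\|\le B\}$.

**Lemma 1.** *There are constants $C_1,C_2$ such that the following statements hold when $t$ and $t'$ are small enough in terms of $R$ and $B$. Put $\Omega_t=\{K\le C_1R^2s(t)\}$.*

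*(a) If $h\in\mathcal J(R,B)$ and $\mathcal E_t(h,\theta)\le1$, then $\theta\in\Omega_t$.*

*(b) If $h,h+e\in\mathcal J(R,B)$ and at least one of $\mathcal E_t(h,\theta)$, $\mathcal E_t(h+e,\theta)$ is at most $1$, then*
$$|\mathcal E_t(h+e,\theta)-\mathcal E_t(h,\theta)|\le C_2R\big(|e|_\star+t^\nu\|e\|\big).$$

*(c) For $\gamma\in(0,1)$, the set $\Omega_t$ has a Borel partition into at most $(CR^4/\gamma)^{d+2}$ pieces such that, for every $h\in\mathcal J(R,R)$, the oscillation of $v_t(h,\cdot)$ on each piece is at most $\gamma$.*

*(d) For $t\le t'$ there is a Borel map $\Phi:\Omega_{t'}\to\Theta$ with $|\Phi\theta-\theta|\le(t')^\nu$ and*
$$\mathcal E_t(h,\Phi\theta)\le\mathcal E_{t'}(h,\theta)+o(1)\qquad(t'\to0),$$
*uniformly in $t\le t'$, $\theta\in\Omega_{t'}$ and $h\in\mathcal J(R,R)$.*

*Proof.* If $K\equiv0$, then $v_t(h,\cdot)=h-h(\theta^\star)$ and all the claims are immediate, with $\Phi=\mathrm{id}$. Otherwise, fix a Borel choice of a chart and a preimage $u$ for each $\theta$.

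Suppose that $x$ in (7) stays bounded as $t\to0$. Then $u^k=O(t)$, so $k\ne0$ for small $t$. Let $j$ minimize $|u_j|$ among the indices with $k_j>0$. Since $|u_j|^{|k|}\le u^k$,
$$|u_j|=O(t^{2\nu}).\tag{8}$$

(a) Since $v_t(h,\theta^\star)=0$, we have $v_t(h,\theta)\le1$. By (5) and (7), $x\le CB^2$. So (8) applies, and (6) gives $|\tilde h(u)|\le CR$ for small $t$. Using (7) again gives $x\le C_1R^2$.

(b) By (6)–(8), on $\Omega_t$ we have
$$|v_t(h+e,\cdot)-v_t(h,\cdot)|\le CR\big(|e|_\star+t^\nu\|e\|\big).$$
By (a), the set $\Omega_t$ contains $\theta$ and the minimizers of both functions.

(c) On $\Omega_t$ we have $x\le CR^2$ and $|y|\le CR$. Partition by the chart and by the value of $(x,y,u)$ on a grid of mesh $\gamma/(CR^2)$. Then apply (5) and (7).

(d) Let $\theta=\sigma(u)\in\Omega_{t'}$ and $s'=s(t')$, and take $j$ as in (8). We define $\Phi\theta$ by changing only $u_j$.

- If $l_j=\alpha k_j$, multiply $u_j$ by $(s/s')^{1/k_j}\le1$. The new values of $u^k/s$ and $u^l/s^\alpha$ equal the old values of $u^k/s'$ and $u^l/(s')^\alpha$. The factors $\mathsf a$ and $\tilde h$ change by $O(|u_j|)$.
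- If $l_j>\alpha k_j$, replace $u_j$ by $0$. Then $v_t(h,\Phi\theta)=0$. At the old point and at level $t'$, we have $|y|\le Cx^\alpha|u_j|^{l_j-\alpha k_j}=o(1)$, so $v_{t'}(h,\theta)\ge-o(1)$.

In both cases $|\Phi\theta-\theta|\le C|u_j|\le(t')^\nu$, and uniformly
$$v_t(h,\Phi\theta)\le v_{t'}(h,\theta)+o(1).\tag{9}$$

It remains to compare the minima $\mathsf m_t(h)=\min v_t(h,\cdot)\in[-CR^2,0]$. Applying (9) to a minimizer gives $\sup_{t\le t'}\mathsf m_t(h)\le\mathsf m_{t'}(h)+o(1)$. Hence $\limsup_{t\to0}\mathsf m_t(h)\le\liminf_{t\to0}\mathsf m_t(h)$, and $\mathsf m_t(h)$ converges.

The proof of (b) shows that $|\mathsf m_t(h)-\mathsf m_t(h')|\le CR|h-h'|_\star+o(1)$ uniformly on $\mathcal J(R,R)$. This set is totally bounded for $|\cdot|_\star$ by the Arzelà–Ascoli theorem, so the convergence is uniform. Therefore $\mathsf m_t-\mathsf m_{t'}=o(1)$ uniformly, and (d) follows from (9). ∎

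The next lemma controls a sequence of noisy updates.

**Lemma 2.** *Let $t$ be as in Lemma 1, and let $h$ and $h+e_1,\dots,h+e_q$ belong to $\mathcal J(R,B)$. Suppose that $\theta_i$ minimizes $v_t(h+e_i,\cdot)$ over $A_i\cup\{\theta_{i-1}\}\subset\Theta$ up to an error $\epsilon_i$. Put*
$$E=\sum_{i=1}^q\Big[2C_2R\big(|e_i|_\star+t^\nu\|e_i\|\big)+\epsilon_i\Big].$$
*If $\theta\in\bigcup_iA_i$ and $\mathcal E_t(h,\theta)+E\le1$, then $\mathcal E_t(h,\theta_q)\le\mathcal E_t(h,\theta)+E$.*

*Proof.* Let $\theta\in A_i$. Apply Lemma 1(b) at $\theta$, then the near-optimality of $\theta_i$, then Lemma 1(b) at $\theta_i$. This shows that $\mathcal E_t(h,\theta_i)$ exceeds $\mathcal E_t(h,\theta)$ by at most the $i$-th term of $E$. Repeat at each later step with the incumbent in place of $\theta$. ∎

### A.4 Accuracy of the sensors

In A.4 and A.5, limits are taken as $n\to\infty$ with $p,S,M$ fixed.

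The operator $I_Q$ reproduces polynomials of degree $D$. Taylor's theorem and rescaling of $Q^+$ give
$$\|h-I_Qh\|_{C^p(Q^+)}\le Cr^{D+1-p}\|h\|\le Cn^{-2}\|h\| .\tag{10}$$
In particular, sensors are uniformly bounded functionals on $\mathcal H$.

For a block, let $\hat\Gamma=(2b)^{-1}\sum_j\delta_j\otimes\delta_j$. This is an unbiased estimate of $\Gamma$ in the Hilbert–Schmidt space. There are $O(n^{1/20})$ blocks, each of size at least $\sqrt n$ for large $n$. The fourth moment bound therefore gives
$$\sum_{\text{blocks}}\big(\|\bar g-L\|+\|\hat\Gamma-\Gamma\|\big)=O_{\mathbb P}(n^{-1/5}).\tag{11}$$

Let $G,\mathsf P,V$ be defined as $\hat G,\hat{\mathsf P},\hat V$, with $\Gamma$ in place of $\hat\Gamma$. Put $\Pi=\mathsf P\Lambda$ and $\hat\Pi=\hat{\mathsf P}\Lambda$. Both operators take values in $\mathcal J$, because $\xi_i$ and $\delta_j$ lie in this closed subspace. The inverse matrices involved have norm at most $\log n$. So (11) implies, uniformly in the choice of sensors,
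$$\sum_{\text{blocks}}\|\hat\Pi-\Pi\|_{\rm op}=o_{\mathbb P}(1),\qquad\max|\hat V-V|=o_{\mathbb P}(1),\tag{12}$$
where the maximum is over all scores computed.

Fix the sensors, and let $\xi$ be any centred random element of $\mathcal H$ with covariance $\Gamma$. For a continuous linear functional $\lambda$, we have $\lambda\Pi\xi=a^\top\Lambda\xi$, where $a$ is the minimizer that defines $V(\lambda)$. Hence
$$\mathbb E|\lambda(I-\Pi)\xi|^2\le V(\lambda)\le\mathbb E|\lambda\xi|^2,\qquad\mathbb E\|(I-\Pi)\xi\|^2\le\operatorname{tr}\Gamma .\tag{13}$$
The last inequality follows by summing over an orthonormal basis.

**Lemma 3.** *There is $C$ such that, if $S\ge C(\log M)^\kappa$, then with probability tending to one Algorithm 1 returns sensors with the following property: with these sensors held fixed, every centred $\xi$ with covariance $\Gamma$ satisfies*
$$\mathbb E|(I-\Pi)\xi|_\star^2\le M^{-6}.\tag{14}$$

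*Proof.* By (R2), $\Theta^\star$ is a finite union of sets $\varphi([-1,1]^\kappa)$ with $\varphi$ analytic near the cube. Each $L^2(\mathbb P)$-valued map $u\mapsto(\partial^\beta\xi_1)(\varphi(u))$ extends holomorphically and boundedly to a complex neighbourhood of the cube. Subdivide the cube finitely and truncate the Taylor series at degree $q$. The coefficients span a space of dimension at most $Cq^\kappa$, and the error is at most $Ce^{-cq}$.

Thus, for $S\ge C$, there is a subspace of $L^2(\mathbb P)$ of dimension at most $S/2$ within distance $\varrho$ of all the variables $\partial^\beta\xi_1(z)$, $z\in\Theta^\star$, $|\beta|\le p$. Here $\varrho=C\exp(-cS^{1/\kappa})$ if $\kappa\ge1$, and $\varrho=0$ if $\kappa=0$.

By (11), with probability tending to one all the errors $|\bar g(z_Q)-L(z_Q)|$ are at most $r$. On this event $|\hat L-\min L|\le Cr$. For large $n$, every cell meeting $\Theta^\star$ then passes the test in Algorithm 1, and every cell that passes has $K(z_Q)\le2\sqrt r$. By compactness, the centres of the selected cells are within $o(1)$ of $\Theta^\star$.

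By (10), each $\Lambda_i\xi_1$ is therefore within $\varrho+o(1)$ of the subspace. So at least $S/2$ eigenvalues of the Gram matrix $G$ are at most $S\varrho^2+o(1)$, and all of them are at most $CS$.

Let $V_i$ be the residual variance of $\Lambda_i$ relative to $\Lambda_1,\dots,\Lambda_{i-1}$. Taking Schur complements gives
$$\prod_{i=1}^S(V_i+\tau)=\det(G+\tau I),$$
and hence $\min_iV_i\le CS\varrho+o(1)$. Residual variances decrease as sensors are added. By the greedy rule and (12), the final residual variances satisfy
$$V(\lambda_{Q,\beta})\le\min_iV_i+o_{\mathbb P}(1)$$
for all cells $Q$ meeting $\Theta^\star$ and all $|\beta|\le p$.

For $z\in Q$ we have $|\partial^\beta h(z)-\lambda_{Q,\beta}h|\le Cr\|h\|$. With (13), this yields
$$\sup_{z\in\Theta^\star,\,|\beta|\le p}\mathbb E|\partial^\beta(I-\Pi)\xi(z)|^2\le CS\varrho+o_{\mathbb P}(1).$$
Finally, cover $\Theta^\star$ by $C\gamma^{-d}$ balls of radius $\gamma$ centred in $\Theta^\star$. Using (13) once more,
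$$\mathbb E|(I-\Pi)\xi|_\star^2\le C\gamma^{-d}\big(S\varrho+o_{\mathbb P}(1)\big)+C\gamma^2 .$$
Take $\gamma=cM^{-3}$, and then $S\ge C(\log M)^\kappa$. ∎

### A.5 Proof of Theorem 1

Put $\eta=M^{-1/(5d+15)}$ and $R=1/\eta$. We may assume that $\eta$ is smaller than any given constant, since otherwise the claim is trivial for large $C$. We condition on sensors satisfying (14); the estimates below are uniform over such sensors. Call an event *likely* if its probability is at least $1-C\eta-o(1)$.

Set $t=n_1^{-1/2}$ and $w_0=(\bar f-L)/t$. Each of $w_0,w_1,\dots,w_M$ lies in $\mathcal J$, is centred and has covariance $\Gamma$.

**Step 1: a worker solves its own perturbed problem.** Fix $m\ge1$. By (13), (14) and Markov's inequality, it is likely that
$$\|w_m\|\le R/2,\qquad\|\Pi w_m\|\le R/2,\qquad|w_m-\Pi w_m|_\star\le\eta^2 .$$
The function used at cell $Q$ of the search is
$$L+t_0(\Pi w_m+e_Q),\qquad e_Q=\frac{\bar g-L}{t_0}+(\hat\Pi-\Pi)w_m\in\mathcal J .$$
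By (11) and (12), $\sum_Q\|e_Q\|=o_{\mathbb P}(1)$. By (10) and $s(t_0)\ge1/n$, the interpolation errors, measured in units of $v_{t_0}$, also sum to $o_{\mathbb P}(1)$.

The cells cover $\Theta$, so Lemma 2 gives $\mathcal E_{t_0}(\Pi w_m,\vartheta_m)=o_{\mathbb P}(1)$ on the likely event. Lemma 1(b) then gives $\mathcal E_{t_0}(w_m,\vartheta_m)\le C\eta+o_{\mathbb P}(1)$.

Let $\Phi$ be the map of Lemma 1(d) with $t'=t_0$, extended by the identity outside $\Omega_{t_0}$. Put $\tilde\vartheta_m=\Phi\vartheta_m$. Since $p\ge1/\nu$, we have $t_0^\nu\le r$ for large $n$, so $\tilde\vartheta_m\in Q_m^+$. By Lemma 1(a) and (d), it is likely that
$$\|w_m\|\le R/2\quad\text{and}\quad\mathcal E_t(w_m,\tilde\vartheta_m)\le C\eta .\tag{15}$$

**Step 2: some proposal suits the actual noise.** Introduce a fictitious worker $M+1$ that perturbs and searches using independent components. The pairs $(w_m,\tilde\vartheta_m)$, $m\le M+1$, are i.i.d.

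Take the partition of Lemma 1(c) with $\gamma=\eta$. It has at most $C\eta^{-5(d+2)}$ pieces. At most that many of the $M+1$ points can be alone in a piece. By exchangeability, $\tilde\vartheta_{M+1}$ is alone in a piece with probability at most $C\eta^{-5(d+2)}/M\le C\eta$. Combining this with (15) for worker $M+1$ and Lemma 1(a), it is likely that
$$\|w_{M+1}\|\le R/2\quad\text{and}\quad\min_{m\le M}\mathcal E_t(w_{M+1},\tilde\vartheta_m)\le C\eta .\tag{16}$$

Both $w_0$ and $w_{M+1}$ are independent of $(\tilde\vartheta_m)_{m\le M}$. By the central limit theorem in $\mathcal H$, they converge in law to the same Gaussian. On an enlarged probability space we can therefore construct $w'$, from $w_0$ and independent randomness, such that $w'$ has the law of $w_{M+1}$ and $\|w'-w_0\|=o_{\mathbb P}(1)$.

The event (16) has the same probability with $w'$ in place of $w_{M+1}$. By Lemma 1(b), it is likely that
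$$\|w_0\|\le R/2\quad\text{and}\quad\min_{\theta\in\bigcup_mQ_m^+}\mathcal E_t(w_0,\theta)\le C\eta .\tag{17}$$

**Step 3: the comparisons retain a good point.** The function used in the $m$-th comparison is
$$\bar f+(I-\hat\Pi)(\bar g-\bar f)=L+t(w_0+e_m),\qquad e_m=(I-\hat\Pi)\chi_m,\qquad\chi_m=\frac{\bar g-\bar f}t .$$
Here $\chi_m$ and $e_m$ lie in $\mathcal J$. The variable $\chi_m$ is centred, with covariance $(1+n_1/(2b))\Gamma$, and this factor is at most $4M^2$ for large $n$. By (13) and (14),
$$\mathbb E|(I-\Pi)\chi_m|_\star\le2M^{-2},\qquad\mathbb E\|(I-\Pi)\chi_m\|\le CM .$$
Moreover $(\hat\Pi-\Pi)\chi_m=o_{\mathbb P}(1)$ by (12). So it is likely that
$$\sum_m|e_m|_\star\le\eta^2,\qquad\sum_m\|e_m\|\le M^2/\eta .$$

Apply Lemma 2 with $A_m=Q_m^+$ and $B=R+M^2/\eta$. The terms $t^\nu\|e_m\|$ vanish as $n\to\infty$. So do the interpolation errors, by (10) and $s(t)\ge1/n$. With (17), it is likely that $\mathcal E_t(w_0,\hat\theta_n)\le C\eta$.

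**Step 4: return to the full sum.** Write $f/n=L+th$, where $h\in\mathcal J$. A direct variance computation gives
$$\mathbb E\|h-w_0\|^2=(1-n_1/n)\operatorname{tr}\Gamma\le C/M+o(1).$$
So $\|h-w_0\|\le\eta^2$ is likely, and by Lemma 1(b) so is $\mathcal E_t(h,\hat\theta_n)\le C\eta$. Finally,
$$f(\hat\theta_n)-\min f=n\,s(t)\,\mathcal E_t(h,\hat\theta_n).$$
Since $n_1\ge n/3$ for large $n$, Proposition 1 gives $ns(t)\le C\Delta_n$. Lemma 3 removes the conditioning on the sensors. ∎

### A.6 Proof of Theorem 2

Write $\theta=(x,y)$ with $x\in[-1,1]^\kappa$, which we regard as a torus. Let
$$X(x)=\sum_{k\in\mathbb Z^\kappa}e^{-|k|}\big(A_k\cos(\pi k\cdot x)+B_k\sin(\pi k\cdot x)\big),$$
where the $A_k,B_k$ are independent standard Gaussians. Let $\Psi(x)\in\ell^2$ be the vector of their coefficients. With $X_i$ independent copies of $X$, consider
$$\text{(I)}\quad f_i=X_i(x)+\tfrac12|y|^2,\qquad\qquad\text{(II)}\quad f_i=y_1X_i(x)+\tfrac12|y|^2\quad(\kappa<d).$$
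Both laws satisfy Assumption 1 and have $\Theta^\star=\{y=0\}$. Law (I) has $\Delta_n\asymp\sqrt n$, and law (II) satisfies (3).

**Step 1: a small gap forces a small gradient.** The field $W=n^{-1/2}\sum_iX_i$ has the law of $X$. Choose $B\ge2$ so that
$$\mathcal A=\{\|W\|_{C^2}\le B,\ \max W^2\ge1/B\}$$
has probability at least $7/8$, and let $n\ge B^2$. Write $\hat\theta_n=(\hat x,\hat y)$. Suppose that $\mathcal A$ holds and that the gap is at most $\varepsilon\Delta_n$, with $\varepsilon$ small.

Under (I), we get $W(\hat x)-\min W\le C\varepsilon$. Under (II), minimizing over $y$ gives $\max W^2-W(\hat x)^2\le C\varepsilon$, and so $W(\hat x)^2\ge1/(2B)$. A nonnegative smooth periodic function $H$ satisfies $|\nabla H|^2\le C\|H\|_{C^2}H$. In both cases it follows that
$$|\nabla W(\hat x)|\le a:=C\sqrt\varepsilon .\tag{18}$$

**Step 2: the unobserved variance.** Condition on the scheme's randomness and on all its queries and answers. By induction on the queries, the $X_i$ are then independent Gaussian fields. The conditional variance of $\partial_1X_i(x)$ is $\|(I-P_i)\partial_1\Psi(x)\|^2$, where $P_i$ is the orthogonal projection onto the span of the values of $\Psi$ at the points where $f_i$ was queried. Put
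$$\mathsf v(x)=\frac1n\sum_{i\le n/2}\|(I-P_i)\partial_1\Psi(x)\|^2 .$$
The conditional variance of $\partial_1W(\hat x)$ is at least $\mathsf v(\hat x)$. The bound on the Gaussian density therefore gives
$$\mathbb P\big(|\nabla W(\hat x)|\le a,\ \mathsf v(\hat x)\ge64a^2\big)\le\tfrac18 .\tag{19}$$

The function $\sqrt{\mathsf v}$ is $C$-Lipschitz. Suppose that $\mathcal A$ and (18) hold and that $\mathsf v(\hat x)<64a^2$. Then the ball of radius $a$ about $\hat x$ lies in $F\cap\{|\nabla W|\le Ca\}$, where $F=\{\mathsf v\le Ca^2\}$.

Because the scheme makes a single pass, $F$ is determined by the first $\lfloor n/2\rfloor$ components and the scheme's randomness. Given these, $\nabla W(x)$ has a density bounded by $C$. Hence
$$\mathbb E\operatorname{vol}\big(F\cap\{|\nabla W|\le Ca\}\big)\le Ca^\kappa\,\mathbb E\operatorname{vol}F .$$
Markov's inequality yields
$$\mathbb P\big(\mathcal A,\ |\nabla W(\hat x)|\le a,\ \mathsf v(\hat x)<64a^2\big)\le C_3\,\mathbb E\operatorname{vol}F .\tag{20}$$

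**Step 3: the set $F$ is small.** We use the following consequence of the multidimensional Turán–Nazarov inequality (Fontes-Merz 2006). If $H$ is a trigonometric polynomial of degree at most $q$ in each of $\kappa$ variables, and $E$ is a subset of the torus of positive measure, then
$$\sup|H|\le(C/\operatorname{vol}E)^{2\kappa q}\sup_E|H| .$$

Let $q=\lfloor N^{1/\kappa}\rfloor+1$ and $\omega=1/(4C_3)$. Since $q^\kappa>N$, for each $i$ there is a unit vector $e\in\ell^2$ with $P_ie=0$ that is supported on the cosine coordinates $k\in\{1,\dots,q\}^\kappa$. Put $H=\langle e,\partial_1\Psi\rangle$. By orthogonality of the sines, $\sup|H|\ge ce^{-\kappa q}$. The inequality above then shows that $\{|H|<e^{-Cq}\}$ has volume less than $\omega/2$.

Also $\|(I-P_i)\partial_1\Psi\|\ge|H|$. So $\operatorname{vol}F\ge\omega$ would imply
$$Ca^2\ge\int_F\mathsf v\ge\frac\omega6\,e^{-2Cq}.$$
This is impossible for $\varepsilon=\exp(-C'N^{1/\kappa})$ with $C'$ large. For this $\varepsilon$, the right-hand side of (20) is at most $\frac14$. By (18)–(20), the gap is at most $\varepsilon\Delta_n$ with probability at most $\frac18+\frac18+\frac14=\frac12$. ∎

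### A.7 Proof of Theorem 3

For $j\ge1$, let $\varphi_j$ be smooth, positive on $(1-2^{2-j},1-2^{1-j})$ and zero elsewhere, with $\|\varphi_j\|_{C^j}\le2^{-j}$. With independent standard Gaussians $Z_{ij}$, put
$$f_i=\sum_j\big(\tfrac12\varphi_j^2-Z_{ij}\varphi_j\big).$$
The series converges in every $C^q$, with all moments finite. The set $\Theta^\star$ is countable and $\rho^2=2K$.

Let $W_j=n^{-1/2}\sum_iZ_{ij}$ and $z_j=\sqrt n\max\varphi_j$. Then
$$Y:=(-2\min f)^{1/2}=\sup_j\Big(\max_{0\le z\le z_j}(2zW_j-z^2)\Big)^{1/2}.$$
The $j$-th term is a $1$-Lipschitz function of $W_j$, and it equals $(W_j)_+$ when $W_j\le z_j$. Each $z_j$ tends to infinity with $n$, so $Y\to\infty$ in probability. The Gaussian Poincaré inequality gives $\operatorname{Var}Y\le1$. Consequently $\Delta_n\to\infty$ and $-\min f/\Delta_n\to1$ in probability.

Each evaluation reveals at most one $Z_{ij}$. Let $W_j'$ be $n^{-1/2}$ times the sum of the revealed variables with second index $j$. The vector $(W_j')_j$ is the terminal value of an $\ell^2$-valued martingale with at most $Nn$ increments, each of mean square at most $1/n$. Thus $\mathbb E\sum_j(W_j')^2\le N$.

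Given all queries, answers and the algorithm's randomness, $W_j-W_j'$ is centred with variance at most one. If $\hat\theta_n$ lies in the $j$-th interval, then $f(\hat\theta_n)\ge-W_j^2/2$. If it lies in no interval, then $f(\hat\theta_n)=0$. The negative part of $f(\hat\theta_n)$ therefore has expectation at most $(N+1)/2$, and
$$\frac{f(\hat\theta_n)-\min f}{\Delta_n}\ge1-o_{\mathbb P}(1).\qquad∎$$
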